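# THE WORST-CASE LEARNING TIME OF ARTHUR'S AGENTS IN LARGE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how long a game can keep reinforcement learners from settling on their final actions. The learners use Arthur's algorithm with a constant total strength $C$. Their payoffs lie between fixed positive bounds and depend on current actions, not past ones.

An agent facing two equally paid actions settles in a time of order $C^2$. I show that interaction can slow settling by an unbounded factor, and I find that factor. For large $C$, the worst-case mean settling time per agent, over all finite games, has exact order $C^2\log C$. The worst-case mean time until all $n$ agents have settled has exact order $C^2\log C\,\log n$. The second statement holds for fixed games when $n\ge C^{50}$, and for games that change on a preset schedule when $n\ge(\log C)^2$. In the slowest games, some agents lock in early, and their doing so keeps many others mixed.

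## INTRODUCTION

An equilibrium model describes people who have finished learning. To know where such a model applies, we need to know how long learning lasts. Arthur (1990) calibrated a simple reinforcement algorithm against human choices and proposed that the economy has a "characteristic learning time." He also suggested that agents who are still learning might keep one another from settling, so that transience could spread.

How much can interaction prolong learning? Arthur's algorithm takes steps of order $1/C$. An agent who is indifferent between two actions is carried to one of them by the randomness of its own choices, in about $C^2$ rounds. A natural guess is that indifference is the slowest case, since any difference in payoffs gives the agent somewhere to go. One might instead guess that a large economy can hold its members in mixed behavior for an exponentially long time.

Under the assumptions stated in the abstract, both guesses are wrong. A large game can slow settling by a factor of order $\log C$, it can sustain this slowdown over any prescribed horizon, and no game can do more.

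Earlier work on this family of algorithms is mostly about where learning ends.[1] The estimates of duration that I know concern indifferent agents, particular games, or other dynamics.[2] The usual approximation by a differential equation is of little help. It describes the first $O(C)$ rounds, and it discards the noise that decides the question.

Section 2 states the results. Section 3 explains informally where the logarithm comes from. Section 4 discusses what the results do and do not imply. The proofs are in the Appendix.

---

[1] Norman (1968) studies absorption and the number of alternations in the two-choice linear model. Börgers and Sarin (1997) show that the closely related rule of Cross (1973) follows the replicator equation for small steps, yet ends at a pure profile. Posch (1997) finds cycling under decreasing steps. Hopkins and Posch (2005) study which boundary points can be reached.

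[2] The closest result for general games is that of Cauvin, Legacci and Mertikopoulos (2025). For regularized learning in continuous time with Brownian shocks, they show that every player approaches a pure strategy, with a bound on the mean time that is exponential in the inverse noise variance. Doerr and Zheng (2020) prove quadratic drift times for neutral coordinates of related algorithms. Realpe-Gomez et al. (2011) and Perepelitsa (2015) study time scales in particular games. Altrock, Traulsen and Galla (2012) show that weak selection can lengthen conditional fixation times in a population.

## 2. THE ALGORITHM IN GAMES

### A. The Algorithm

There are $n$ agents, each with finitely many actions. In round $t=0,1,\dots$, agent $i$ draws an action $a_{i,t}$ from its probability vector $p_{i,t}$, independently of the others. It receives a payoff $\Phi_{i,t}$, adds this to the strength of the chosen action, and rescales its strengths to sum to $C$. In terms of probabilities,

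$$p_{i,t+1}=p_{i,t}+\alpha_{i,t}\,(e_{a_{i,t}}-p_{i,t}),\qquad \alpha_{i,t}=\frac{\Phi_{i,t}}{C+\Phi_{i,t}},\tag{1}$$

where $e_a$ is a unit vector. This is Arthur's algorithm with his annealing exponent at its calibrated value, $\nu=0$. Throughout I assume $C\ge2$ and:

**(A1)** Payoffs lie in $[1,R]$, where $R>1$ is fixed.

**(A2)** $\Phi_{i,t}$ is a function of $t$ and the current action profile $a_t$.

I call such a sequence of payoff functions a *schedule*. It is a *fixed game* if it does not depend on $t$. The upper bounds below also cover random payoff functions drawn independently of play, since we may condition on them.

### B. The Learning Time

The *settling time* $T_i$ is the first round from which agent $i$ plays the same action forever. Write

$$U(t)=\frac1n\sum_iP\{T_i>t\},\qquad T=\max_iT_i .$$

Thus $U(t)$ is the expected share of unsettled agents, and $T$ is the time at which the whole economy has settled. The letters $c$ and $K$ denote positive constants that depend at most on $R$ and may change from line to line.

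The first theorem shows that interaction can slow learning.

**Theorem 1.** *There is $C_0=C_0(R)$ with the following property. For every $C\ge C_0$ and every $t\ge0$, there is a fixed game satisfying A1, with two actions per agent and equal initial probabilities, in which*

$$U(t)\ge\frac18\exp\Big(-\frac{Kt}{C^2\log C}\Big).$$

The game depends on $C$ and $t$. For comparison, indifferent two-action agents have $U(t)\le Ke^{-ct/C^2}$ (Lemma 3). The second theorem shows that the slowdown in Theorem 1 is the largest possible.

**Theorem 2.** *Assume A1, A2 and $C\ge2$. For any numbers of agents and actions, any initial probabilities, and all $t\ge0$,*

$$U(t)\le K\exp\Big(-\frac{ct}{C^2\log C}\Big).$$

Together they show that, for $C\ge C_0$, the supremum of $n^{-1}\sum_iET_i$ over all finite games satisfying A1 has exact order $C^2\log C$. For the whole economy, the effects of interaction and of size multiply.

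**Theorem 3.** *Let $C\ge C_0$ and $n\ge C^{50}$. Taking the supremum over $n$-agent fixed games satisfying A1, and over initial probabilities,*

$$c\,C^2\log C\,\log n\ \le\ \sup ET\ \le\ K\,C^2\log C\,\log n .$$

*For the supremum over schedules satisfying A1 and A2, the same bounds hold whenever $C\ge C_0$ and $n\ge(\log C)^2$.*

## 3. WHERE THE LOGARITHM COMES FROM

### A. A Conserved Volume

Consider the measure $\mu(dp)=dp/\prod_ap(a)$ on an agent's simplex. Whatever the payoff, reinforcing action $a$ takes $p$ to a point $p'$ with

$$p(a)\,\mu(dp)=p'(a)\,\mu(dp').$$

The probability of a history can therefore be computed backward from its end as well as forward from its start.[3] A long history with many changes of action is much less likely backward than forward. The discrepancy has to be made up by the volume of possible end points, and each action in use contributes only a power of $C$ to that volume. Each such action can thus pay for about $\log C$ periods of $C^2$ rounds of mixing. This leads to Theorem 2.

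### B. Spending One Agent to Keep Many Mixed

Theorem 1 requires a game that uses the whole allowance. Take a group of *workers* and one *sentinel*, with probabilities $p_j$ and $q$ of playing action 1. A small bonus is paid only when every worker plays 1. It goes to the workers if the sentinel also plays 1, and to the sentinel otherwise.

The sentinel learns to play 0. Meanwhile every $1-p_j$ shrinks by a common factor, which does not depend on where the workers started. Their starting points affect only how long the episode takes. Dispersion among the workers has been turned into uncertainty about the date at which one agent locked in.

There is room for a power of $C$ distinguishable dates. So one sentinel can undo $C^2$ rounds of random drift in about $\log C$ workers.[4]

### C. Long Horizons and Fixed Games

A group that spends its members in this way lasts about $C^2\log C$ rounds. To last longer, the survivors of several groups must be merged. Some groups fail, and one failed member can spoil a merged group. I therefore have each group record a test of its own condition in the final actions of a few members. Later payoffs read these records and pass over the failed groups.[5]

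This produces a schedule. To obtain a fixed game, I run many copies of it and let payoffs read the date from the copies' average action.

---

[3] The replicator equation for several populations is known to preserve the corresponding volume (Eshel and Akin, 1983; Hofbauer and Sigmund, 1998). The comparison of forward and backward sums is in the spirit of Lyons and Zheng (1988).

[4] The analogy is with Maxwell's demon (Bennett, 1982) and with algorithmic cooling (Schulman and Vazirani, 1999), where disorder is moved into components that are then discarded.

[5] The idea of getting reliability from repeated redundancy is von Neumann's (1956).

## 4. NASH EQUILIBRIA, MELIORATION, AND OTHER QUESTIONS

Settling need not mean reaching equilibrium. Theorem 2 applies to matching pennies, which has no pure Nash equilibrium. It also applies when payoffs keep changing, so the agents stop tracking such an environment on the same time scale.

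Assumption A2 excludes the melioration experiments discussed by Arthur, in which payoffs depend on the subject's recent choices. The backward calculation breaks down there. Assumption A1, which Arthur's theorems also use, excludes the zero payoffs in his calibration data.

The slow games are built for the purpose, and $C_0$ is very large. Theorem 1 is a statement about order of growth, and gives no numerical prediction at the calibrated value $C=31.1$. It does show that small incentives suffice, since all payoffs in the construction lie in $[1,1+3C^{-1/4}]$. I have not determined the exact order for economies smaller than those in Theorem 3.

## 5. CONCLUSIONS

Agents who are still learning can keep one another unsettled, as Arthur suggested. For his constant-strength algorithm with bounded, positive payoffs that depend on current play, the largest possible effect is a factor of order $\log C$. It can be achieved by spending some agents to keep others mixed, and adding more agents or actions cannot increase it.

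## APPENDIX

### A. The Upper Bound

Put $\gamma=1/C$, and define

$$\psi(x)=\frac{1-x}{x+\gamma},\qquad L(p)=\sum_ap(a)\psi(p(a)),\qquad W(p)=\sum_ap(a)\big[\psi(p(a))^2+\psi(p(a))\big].$$

On $[0,1]$ the function $\psi$ decreases from $C$ to $0$. Hence $L\le C$ and $L+L^2\le W\le(C+1)L$.

For each agent, fix a most probable action at time 0. Call it *leading* and the others *minor*. A minor action has initial probability $x\le1/2$, so

$$\min(1,Cx)\le4x\psi(x).\tag{2}$$

**Lemma 1.** *The expected number of minor actions that agent $i$ ever plays is at most $6L(p_{i,0})$. Also $P\{T_i>t\}\le6\,EL(p_{i,t})$.*

*Proof.* Until an action is played, its probability is multiplied by at most $C/(C+1)$ each round. An action with initial probability $x$ is therefore ever played with probability at most $\min(1,(C+1)x)$. Now use (2). For the second claim, restart at time $t$. ◊

**Lemma 2.** *Let $L_0=\sum_iL(p_{i,0})$. For every integer $\tau\ge2$,*

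$$E\sum_{t<\tau}\sum_iW(p_{i,t})\le KC^2\log(C\tau)\,L_0 .$$

*Proof.* Put $\lambda=1/(3C)$ and

$$Y=\sum_{t<\tau}\sum_i\Big[L(p_{i,t+1})-\psi\big(p_{i,t+1}(a_{i,t})\big)-\tfrac\lambda2W(p_{i,t+1})\Big].$$

I bound $EY$ from below by looking forward, and from above by looking backward.

*Step 1: the forward bound.* If the chosen action has probability $x$, its next probability is at least $x'=x+(1-x)/(C+1)$. Since $x'+\gamma\le2(x+\gamma)$,

$$\psi(x)-\psi(x')=\frac{(1+\gamma)(x'-x)}{(x+\gamma)(x'+\gamma)}\ge\frac{\psi(x)(\psi(x)+1)}{2(C+1)}\ge\lambda\big[\psi(x)^2+\psi(x)\big].$$

Thus $E\psi(p_{i,t+1}(a_{i,t}))\le EL(p_{i,t})-\lambda EW(p_{i,t})$. Sum over $t$ and $i$, and use $\lambda W/2\le L$ at time $\tau$. This gives

$$EY\ge\frac\lambda2\,E\sum_{t<\tau}\sum_iW(p_{i,t})-L_0.\tag{3}$$

*Step 2: removing unplayed actions.* Consider a history $h=(a_0,\dots,a_{\tau-1})$ of positive probability. Let $A$ be the set of pairs $(i,b)$ such that $i$ plays its minor action $b$. Call $i$ *active* if it appears in $A$, and then let $S_i$ be the set of all actions it plays. The active agents and their sets $S_i$ form the *pattern* of $h$. We have $|S_i|\le\tau$ and $\sum|S_i|\le2|A|$. At most $2^{|A|}$ patterns share the same $A$.

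For a nonnegative vector $x$ on a set $S$, with sum at most 1, define

$$g(x,a)=-\lambda\psi(x(a))+\sum_{b\in S}x(b)\Big[\lambda\psi(x(b))-\tfrac{\lambda^2}2\psi(x(b))^2\Big].$$

The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives

$$\sum_{a\in S}x(a)e^{g(x,a)}\le1.\tag{4}$$

Each partial derivative of $g(\cdot,a)$ has absolute value at most $C/2+1/3+1/18\le C$.

Let $B$ be the sum of $g(p_{i,t+1}|_{S_i},a_{i,t})$ over $t<\tau$ and active $i$. An inactive agent always plays its leading action, and that action contributes a nonpositive amount to $Y$. Hence

$$\lambda Y\le B+\lambda\sum_{(i,b)\text{ unplayed}}\ \sum_{t=1}^{\tau}p_{i,t}(b)\psi(p_{i,t}(b)).$$

Use $x\psi(x)\le Cx/(1+Cx)$, the geometric decay of unplayed actions, and comparison with an integral. The inner sum is at most

$$(C+1)\log\big(1+Cp_{i,0}(b)\big)\le(C+1)\log(C+1)\min\big(1,Cp_{i,0}(b)\big).$$

At most $|A|$ leading actions are unplayed, and $E|A|\le6L_0$ by Lemma 1. With (2), we obtain

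$$\lambda EY\le EB+KL_0\log C.\tag{5}$$

*Step 3: spreading the initial point.* Fix a pattern. Put $\eta=1/(C\tau)$ and $\varepsilon_0=\eta/(4\tau)$. For each active $i$, let $x_{i,0}$ range over the box

$$x_{i,0}(b)\in(1-\eta)p_{i,0}(b)+[\varepsilon_0,2\varepsilon_0],\qquad b\in S_i .$$

The leftover coordinate $x_{i,0}(*)=1-\sum_{b\in S_i}x_{i,0}(b)$ is also at least $\varepsilon_0$.

Given $h$ with this pattern, run (1) from $x_{i,0}$, using the actions and payoffs of $h$. On $S_i$ we have

$$x_{i,t}-p_{i,t}=(x_{i,0}-p_{i,0})\prod_{s<t}(1-\alpha_{i,s}).$$

So on $S_i$ the two vectors are within $2\eta$ in $\ell^1$, and $x_{i,t}\ge(1-\eta)p_{i,t}$. At the first play of $b$ we also have $x_{i,t}(b)/p_{i,t}(b)\ge\varepsilon_0/p_{i,0}(b)$. Since $(1-\eta)^{-\tau}e^{2C\eta\tau}\le e^3$,

$$P(h)\,e^{B(h)}\le\prod_{(i,b)\in A}\frac{e^3p_{i,0}(b)}{\varepsilon_0}\ \prod_{t<\tau}\ \prod_{i\text{ active}}x_{i,t}(a_{i,t})\,e^{g(x_{i,t+1},a_{i,t})}.\tag{6}$$

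*Step 4: reversing time.* Give each active agent the measure

$$\mu(dx)=\prod_{b\in S_i}dx(b)\Big/\prod_{b\in S_i\cup\{*\}}x(b),$$

and take the product over active agents. The map $x\mapsto x'=(1-\alpha)x+\alpha e_a$ has Jacobian $(1-\alpha)^{|S_i|}$. It multiplies each of the $|S_i|$ coordinates other than $a$, counting $*$, by $1-\alpha$. Therefore

$$x(a)\,\mu(dx)=x'(a)\,\mu(dx').\tag{7}$$

Integrate the last double product in (6) over the box, and change variables from $x_0$ to $x_\tau$. By (7) the integrand becomes

$$\prod_{t<\tau}\ \prod_{i\text{ active}}x_{i,t+1}(a_{i,t})\,e^{g(x_{i,t+1},a_{i,t})}.$$

Fix $x_\tau$, and sum over the histories with this pattern that lead to it from the box. By A2, $x_{t+1}$ is determined by $x_\tau$ and $a_{t+1},\dots,a_{\tau-1}$. We may thus sum over $a_0$, then over $a_1$, and so on. By (4), the total is at most 1.

The sum of the integrals is therefore at most the measure of the set of possible end points. Every coordinate of an end point is at least $\varepsilon_0e^{-R\tau/C}$, and $\mu$ is Lebesgue measure in the coordinates $\log(x(b)/x(*))$. So this set has measure at most

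$$\big(2\log(1/\varepsilon_0)+2R\tau/C\big)^{2|A|}.$$

The box has measure at least $\varepsilon_0^{2|A|}$. Summing over patterns, we find that for each possible value $A'$ of $A$,

$$E\big[e^B;\,A=A'\big]\le Q^{|A'|}\prod_{(i,b)\in A'}p_{i,0}(b),\qquad Q=(C\tau)^K.$$

Now sum over $A'$ and use (2):

$$E\big[e^BQ^{-|A|}\big]\le\prod_{(i,b)\text{ minor}}\big(1+p_{i,0}(b)\big)\le e^{4L_0}.$$

Jensen's inequality gives $EB\le4L_0+6L_0\log Q$. Combine this with (3) and (5). ◊

*Proof of Theorem 2.* Let $\ell_t=n^{-1}\sum_iEL(p_{i,t})$. Take $\tau=\lceil K_1C^2\log C\rceil$, with $K_1$ so large that $KC^2\log(C\tau)\le\tau/4$ in Lemma 2. Restart that lemma at a deterministic time $s$ and use Jensen's inequality:

$$\sum_{t=s}^{s+\tau-1}(\ell_t+\ell_t^2)\le\tau\ell_s/4 .$$

For each integer $j$, let $t_j$ be the first time at which $\ell_t\le2^{-j}$. Since $\ell_0\le C$, we have $t_j=0$ for very negative $j$. Taking $s=t_j$ gives

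$$\min(\tau,\,t_{j+1}-t_j)\;2^{-j-1}(1+2^{-j-1})\le\tau2^{-j-2}.$$

Hence $t_{j+1}-t_j\le\tau/(2+2^{-j})$, and so $t_j\le(1+j/2)\tau$ for $j\ge0$. Lemma 1 gives $U(t_j)\le6\cdot2^{-j}$. Since $U$ is nonincreasing, the theorem follows. ◊

### B. Keeping a Group Mixed

From now on every agent has actions 0 and 1. Write $p$ for its probability of action 1, and $y=\log(p/(1-p))$ for its log-odds. I specify payoffs through the step size $\alpha=\gamma(1+v)$ and call $v$ the *bonus*. Bonuses are zero unless stated otherwise, and always lie in $[0,2C^{-1/4}]$. The corresponding payoff is $(1+v)/(1-\alpha)$, which satisfies A1 for large $C$.

Limits refer to $C\to\infty$, and are uniform in all other variables. Put

$$\Lambda=\log C,\qquad m=\lceil C^{3/2}\rceil,\qquad\varepsilon=\Lambda^{-1/2},\qquad k=\lfloor\Lambda^{3/2}/2000\rfloor,\qquad\zeta=\frac{\log\Lambda}{\Lambda}.$$

Note that $\zeta=o(\varepsilon)$. Call an agent *good* if $|y|\le\log\Lambda$.

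Given the past, let $d_t$ be an agent's expected bonus if it plays 1, minus its expected bonus if it plays 0. From (1),

$$E[p_{t+1}-p_t\mid\text{past}]=\gamma\,p_t(1-p_t)\,d_t.\tag{8}$$

**Lemma 3.** *An agent that receives no bonuses has $P\{T_i>t\}\le Ke^{-ct/C^2}$, from any initial state.*

*Proof.* Let $\phi$ be the function with $\phi(0)=\phi(1)=0$ and

$$\phi''(p)=-\frac1{p+\gamma}-\frac1{1-p+\gamma}.$$

It is nonnegative, bounded by an absolute constant, and has $|\phi'|\le\log(C+1)\le C$. So $\phi\le KL$ by (2). Taylor's formula gives $E\phi(p_{t+1})-E\phi(p_t)\le-\gamma^2EL(p_t)/4$. Hence

$$\sum_{t\ge s}EL(p_t)\le KC^2\,EL(p_s).$$

Thus, within $KC^2$ rounds of any $s$, there is a time at which $EL$ is at most half its value at $s$. Since $L\le2$, Lemma 1 completes the proof. ◊

The order $C^2$ is exact. Without bonuses, and from $p_0=1/2$, the probability of a change of action after round $t$ is $\frac12(1-\gamma)(1-\gamma^2)^t$.

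**Lemma 4.** *Consider one agent over $m$ rounds, numbered from 0. Except with probability $\exp(-C^{1/20})$,*

$$\Big|\log\frac{p_t}{p_0}-\sum_{s<t}\gamma(1-p_s)d_s\Big|\le C^{-1/10},\qquad\Big|\log\frac{1-p_t}{1-p_0}+\sum_{s<t}\gamma p_sd_s\Big|\le C^{-1/10}.$$

*The first bound holds up to and including the first time that $p_t<C^{-1/10}$. The second holds up to and including the first time that $1-p_t<C^{-1/10}$.*

*Proof.* While $p\ge C^{-1/10}$, we have $|\Delta p/p|\le2C^{-9/10}$ and $\Delta\log p=\Delta p/p+O(C^{-9/5})$. The remainders sum to $O(C^{-3/10})$, and the conditional mean of $\Delta p/p$ is given by (8). By the maximal form of Azuma's inequality, the stopped martingale part exceeds $C^{-1/10}/2$ in absolute value with probability at most $2\exp(-cC^{1/10})$. The second bound is symmetric. ◊

To *shift* an agent by $h$, where $|h|\le\Lambda$, pay it the bonus $|h|/(m\gamma)$ for $m$ rounds. The bonus is paid on action 1 if $h>0$, and on action 0 otherwise. If $|y|$ and $|y+h|$ are at most $\Lambda/11$, Lemma 4 shows that $y$ changes by $h+O(C^{-1/10})$, apart from the exceptional event. The case $h=0$ covers an agent left alone.

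The next lemma is the mechanism of Section 3B.

**Lemma 5.** *For each $\theta\in[\Lambda^{-1},1]$ there is a schedule of $3m$ rounds, for one sentinel and at most $\Lambda^2$ workers, with the following property. Suppose all of them start with $|y|\le9\log\Lambda$, and the workers satisfy*

$$\sum_j\log(1+2\theta e^{-y_j})\le\Lambda/10.\tag{9}$$

*Then, with probability at least $1-1/C$, each worker's odds $e^{y_j}$ become $(e^{y_j}+\theta)(1+O(\zeta))$.*

*Proof.* There are three phases of $m$ rounds. Work on the event that Lemma 4 holds for every agent in each phase. Let $q$ be the sentinel's probability of action 1, and let $F=\prod_jp_j$.

First, shift the workers by $-\log(2\theta)$ and the sentinel by $D=\Lambda/20$. Afterwards the workers have $|y|=O(\log\Lambda)$, and $-\log(1-q)=D+O(\log\Lambda)$. By (9), $F\ge(1-o(1))C^{-1/10}$.

Second, put $v=C^{-1/4}$ and $\kappa=(\log2)/D$. Whenever all workers play 1, pay each worker the bonus $\kappa v$ if the sentinel plays 1, and pay the sentinel the bonus $v$ if it plays 0. The sentinel then has $d=-vF$, and worker $j$ has $d=\kappa vqF/p_j$. Number the rounds of this phase from 0, and set $G_t=\sum_{s<t}\gamma vq_sF_s$. Lemma 4 gives

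$$\log\frac{1-q_t}{1-q_0}=G_t+O(C^{-1/10}),\qquad\log\frac{1-p_{j,t}}{1-p_{j,0}}=-\kappa G_t+O(C^{-1/10}).\tag{10}$$

Since $G_t\ge0$, the quantity $1-q_t$ stays above the threshold in Lemma 4, and the first relation holds throughout. It implies $G_t\le D+O(\log\Lambda)$, so $\kappa G_t\le1$. The second relation therefore also holds throughout.

The workers have $d\ge0$, so no $\log p_j$ falls by more than $C^{-1/10}$. Hence $F_t\ge C^{-1/10}/2$. If $q_t$ stayed at or above $1/2$, we would have $G_m\ge C^{3/20}/4$, contrary to the bound on $G_t$. So $q_t<1/2$ at some time, and then $G_t\ge D-O(\log\Lambda)$.

As $G$ is nondecreasing, $\kappa G_m=\log2+O(\zeta)$. By (10), each $1-p_j$ is halved, up to a factor $1+O(\zeta)$. In terms of odds, $z$ becomes $(2z+1)(1+O(\zeta))$.

Third, shift the workers by $\log\theta$. Up to the stated error, the three phases take odds $z$ to $\theta\,(2\cdot z/(2\theta)+1)=z+\theta$. ◊

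Call this schedule an *upward lift*. Exchanging the two actions gives a *downward lift*, which adds $\theta$ to $e^{-y_j}$. A sentinel is discarded after one use.

**Lemma 6.** *For a group of between $1.9k$ and $2k$ agents, there is a schedule of length $(1+o(1))k\varepsilon C^2/164$ with the following property. If all agents start with $|y|\le8\log\Lambda$, then, with probability $1-o(1)$, $k$ agents named in advance are all good at the end.*

*Proof.* Split the group into subgroups with between $\sqrt\Lambda$ and $3\sqrt\Lambda$ members. In each, apply an upward and then a downward lift with $\theta=1$, using two members as sentinels. Run the subgroups in parallel. Condition (9) holds because they are small. With probability $1-o(1)$, every remaining agent now has $p\in[1/4,3/4]$. At least $1.8k$ agents remain.

Next run $\lfloor k/4\rfloor$ cycles. A cycle consists of an upward lift, a downward lift, and a rest of $\lfloor\varepsilon C^2/41\rfloor$ rounds without bonuses. Each lift has $\theta=\varepsilon$, uses a new sentinel, and treats all other remaining agents as workers. Sentinels are taken in a fixed order, and more than $k$ agents are never used. The total length is as stated.

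Call a state *orderly* if the remaining agents satisfy

$$\min(p_j,1-p_j)\ge\varepsilon^{1/5}\ \text{ for all }j,\qquad\sum_j\frac1{p_j}\le60k,\qquad\sum_j\frac1{1-p_j}\le60k.$$

Agents in an orderly state are good. It suffices to show that every cycle ends in an orderly state, with probability $1-o(1)$. Stop the process at the end of the first cycle that does not.

From an orderly state both lifts satisfy (9), since $122\varepsilon k<\Lambda/10$. Alter the process in two ways:

- If a lift misses the conclusion of Lemma 5, replace its outcome by the exact target.
- During a rest, freeze an agent's probability once it has moved by $\varepsilon^{1/3}$.

By Azuma's inequality, a given agent is frozen in a given rest with probability at most $2\exp(-\varepsilon^{-1/3}/2)$. So with probability $1-o(1)$ neither alteration is ever used.

In the altered process, the upward lift adds $\varepsilon(1-p)^2+o(\varepsilon)$ to $p$, and the downward lift subtracts $\varepsilon p^2+o(\varepsilon)$. A cycle therefore takes $p$ to $p'=\tilde p+\xi$, where

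$$\tilde p=p+\varepsilon(1-2p)+o(\varepsilon).$$

Given the history through the lifts, the increments $\xi$ are independent across agents and have mean zero. They satisfy $|\xi|\le2\varepsilon^{1/3}=o(p)$ and $E\xi^2\le\varepsilon\tilde p/41$. For $\beta\in\{1,40\}$, Taylor's formula gives, under the same conditioning,

$$E(p')^{-\beta}\le p^{-\beta}-\beta\varepsilon p^{-\beta-1}\big(\tfrac13-2p\big)\le(1-\beta\varepsilon)p^{-\beta}+3\beta\varepsilon\,9^\beta.\tag{11}$$

For the last inequality, treat $p\le1/9$ and $p>1/9$ separately.

Take $\beta=40$. By induction, the expectation of $p^{-40}$ at the end of any cycle, on the event that the cycle is run, is at most $3\cdot9^{40}$. A given agent thus ends a given cycle with $p<\varepsilon^{1/5}$ with probability $O(\varepsilon^8)$. There are $O(k^2)=O(\varepsilon^{-6})$ pairs of an agent and a cycle, so the total probability is $o(1)$.

Take $\beta=1$, and let $V_l$ be the sum of $1/p_j$ over the agents remaining after $l$ cycles. By (11),

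$$V_{l+1}\le(1-\varepsilon)V_l+54\varepsilon k+\chi_l,$$

where the $\chi_l$ are martingale differences, set to zero after stopping. Each agent contributes conditional variance $O(\varepsilon p^{-3})=O(\varepsilon^{2/5})$. Hence $\sum_lE\chi_l^2=O(k^2\varepsilon^{2/5})$.

By Doob's inequality, with probability $1-o(1)$ all partial sums of the $\chi_l$ lie in $[-k,k]$. Summation by parts then bounds their geometrically weighted sums by $2k$. Since $V_0\le8k$, we get $V_l\le56k$ for every $l$.

The same arguments apply to $1-p$. ◊

### C. Merging Groups

I now attach a test to this schedule. The test must be reliable from every initial state, including states in which some agents have already settled.

**Lemma 7.** *There is a schedule, called a stage, for $2k$ agents, called inputs. Its length $H$ satisfies $cC^2\Lambda\le H\le C^2\Lambda$. Among the inputs, $k$ outputs and $2f$ other agents, called flags, are named in advance, where $f=\lceil\log\Lambda\rceil$. The schedule depends on a uniformly random code $\sigma\in\{0,1\}^{2f}$, and flags receive no bonus after its first $6m$ rounds.*

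*Say that the stage is certified if the flags play $\sigma$ in its last round. Then:*

*(i) From any initial state independent of $\sigma$, the probability that the stage is certified and some output ends up not good is $o(1)$.*

*(ii) If all inputs start good, the stage is certified with probability $1-o(1)$.*

*Proof.* Divide the flags into two sets of $f$, and call the other inputs workers. The first test has three phases of $m$ rounds:

1. Shift the workers by $3\log\Lambda$.
2. Pay each flag in the first set the bonus $v=3\log\Lambda/(m\gamma)$ whenever it plays its code action and all workers play 1.
3. Shift the workers by $-3\log\Lambda$.

The second test uses the second set of flags, with the workers' two actions exchanged. After both tests, apply Lemma 6 to the workers. Its $k$ named agents are the outputs.

Suppose all inputs start good, and work on the event in Lemma 4. In the middle phase of each test, the workers are unanimous for the required action with probability $1-O(k\Lambda^{-2})=1-o(1)$ in each round. Each flag's log-odds in favor of its code action therefore rise by $(3-o(1))\log\Lambda$. After the tests, its probability of the other action is at most $1/\Lambda$. That probability is a martingale from then on. Since $2f/\Lambda\to0$, (ii) follows.

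For (i), suppose first that all workers start with $|y|\le7\log\Lambda$. With probability $1-o(1)$ they leave the tests with $|y|\le8\log\Lambda$, and Lemma 6 makes the outputs good.

Otherwise, some worker starts with probability at most $\Lambda^{-7}$ of one of its actions. Consider the test that requires this action. Before its middle phase, the shifts toward the action total at most $6\log\Lambda$. By (8), the expected probability of the action in that phase is at most $\Lambda^{-1}$. The required unanimity thus has probability at most $\Lambda^{-1}$ in each round.

Let $\Pi_t$ be the product, over the flags of this test, of their probabilities of playing the code. Averaging over $\sigma$ gives $E\Pi_0=2^{-f}$. Given the past, the code and the workers' current actions, the flags update independently. The conditional mean of $\Pi$ rises by at most $f\gamma v$ when the bonus is on offer, and is unchanged otherwise. Hence, at every time,

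$$E\Pi_t\le2^{-f}+3f(\log\Lambda)/\Lambda=o(1).$$

This bounds the probability of certification. ◊

**Lemma 8.** *For all large $C$ and every integer $r\ge1$, there is a schedule for $4^rk$ agents, all starting at $p=1/2$, under which at least $k$ agents are good at time $rH$ with probability at least $0.9$.*

*Proof.* Arrange the agents in a tree of *blocks*. A block of level 0 consists of $k$ agents. A block of level $s\ge1$ consists of four blocks of level $s-1$, its children, arranged in two ordered pairs. It has its own independent random code.

Every action profile determines a *reading* of each block, which consists of a list of $k$ outputs and a verdict. A block of level 0 lists its agents and reads as certified. For a higher block, proceed as follows:

1. From each pair, select the first child that reads as certified, or the first child if neither does.
2. Take the outputs of the two selected children, in order, as the $2k$ inputs. Their positions determine the flags and outputs, as in Lemma 7.
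3. The block reads as certified if these flags are playing its code.

In rounds $(s-1)H,\dots,sH-1$, each block of level $s$ applies the stage of Lemma 7 to the inputs given by the *current* action profile. Nobody else receives a bonus. For fixed codes this is a schedule satisfying A2.

*Readings become constant.* Call a block of level $s$ *quiet* if its reading is the same in all rounds from $sH-1$ on. Blocks of level 0 are always quiet. I claim that every block is quiet with probability $1-o(1)$, uniformly in its level.

The position an agent would occupy at each level, if selected, is fixed in advance. So there is at most one level $u$ at which it can be a flag. Call it a *candidate* of level $u$. From time $(u-1)H+6m$ on, no candidate of level $u$ or lower receives a bonus. Given the codes and the history up to that time, these candidates evolve independently. They all settle, by Lemma 3.

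Read the block using the candidates' final actions. This reading consults $2f\cdot4^{s-u}$ flags of level $u$. Which flags they are depends only on the final actions of lower candidates. By conditional independence and Lemma 3, the expected number of consulted flags with $T_i>sH-1$ is at most

$$\sum_{u=1}^s2f\cdot4^{s-u}\,K\exp\Big(-c\big(s-u+\tfrac12\big)H/C^2\Big).$$

This is $o(1)$ uniformly in $s$, because $H/C^2\ge c\Lambda$. If there is no such flag, induction on the level shows that every round from $sH-1$ on gives the final reading. This proves the claim.

*Failures do not accumulate.* Read a block of level $s\ge1$ in round $sH-1$. Let $\pi_s$ be the probability that it is not certified. Let $\pi'_s$ be the probability that it is certified and has an output that is not good at time $sH$. Put $\pi_0=\pi'_0=0$. Up to time $sH$, distinct blocks of level $s$ evolve independently.

Compare stage $s$ with a version in which the inputs are held fixed at those given by the children's readings just before it begins. Drive both versions by the same random numbers. They agree if the four children are quiet, and Lemma 7 applies to the second version.

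Its inputs are all good unless some pair has no certified child, or some certified child has an output that is not good. So for some $\omega=o(1)$, independent of $s$,

$$\pi'_s\le\omega,\qquad\pi_s\le2\pi_{s-1}^2+4\pi'_{s-1}+\omega .$$

When $\omega\le1/72$, induction gives $\pi_s\le6\omega$. The top block thus has $k$ good outputs at time $rH$ with probability at least $1-7\omega\ge0.9$. This is an average over the codes, so some fixed choice of codes does as well. ◊

### D. Fixed Games

*Proof of Theorems 1 and 3.* I use one simple observation. Suppose an agent has $\min(p,1-p)\ge1/(3\Lambda)$ at time $t$, as a good agent does. Over the next $\lfloor\sqrt C\rfloor$ rounds its probability moves by at most $2C^{-1/2}$, whatever the bonuses. It therefore plays both actions, and has $T_i>t$, with conditional probability $1-o(1)$.

Take the schedule of Lemma 8, and put $n_0=4^rk$ and $J=rH$. By the observation, $P\{T>J\}\ge1/2$. Use Lemma 1 and $L\le2Cp(1-p)$. For each $t<J$ there is then an agent $i(t)$ with

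$$E\big[p_{i(t),t}(1-p_{i(t),t})\big]\ge\delta,\qquad\delta=\frac1{24Cn_0}.\tag{12}$$

*Making the date visible.* In round $t$, give agent $i(t)$ an extra bonus $w_t\in[0,w]$ on action 1, where $w=\delta/(10J)$. Couple the new process to the old one. While their actions agree, the $\ell^1$ distance between their vectors $(p_i)$ obeys

$$\Delta_{t+1}\le(1-\gamma)\Delta_t+\gamma w,$$

so it stays at most $w$. Their actions therefore differ before time $J$ with probability at most $Jw=\delta/10$. For any choice of the $w_t$, (12) still holds with $\delta/2$ in place of $\delta$.

Let $\bar p_t\in\mathbb R^{n_0}$ be the mean action vector of the new process in round $t$. Choose $w_0,w_1,\dots$ in turn. By (8), coordinate $i(t)$ of $\bar p_{t+1}$ is affine in $w_t$, with slope at least $\gamma\delta/2$. It ranges over an interval of length at least $\gamma\delta w/2$. We can therefore keep it at distance at least

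$$\rho=\frac{\gamma\delta w}{8J}$$

from the same coordinate of each of $\bar p_0,\dots,\bar p_t$. Then $\|\bar p_s-\bar p_t\|_\infty\ge\rho$ for all distinct $s,t\le J$.

*The game.* Take $M=\lceil\rho^{-3}\rceil$ copies of the $n_0$ agents. Given an action profile, average the action vectors of the copies. Find the $\hat t<J$ for which $\bar p_{\hat t}$ is nearest to this average in the maximum norm, taking the smallest in case of a tie. Pay each copy as in round $\hat t$ of the new schedule. This is a fixed game.

It coincides with $M$ independent copies of the new schedule for as long as $\hat t=t$. By Hoeffding's inequality, this fails before time $J$ with probability at most

$$2n_0J\exp(-M\rho^2/2)\le0.1 .$$

So, with probability at least $0.7$, any given copy has $k$ agents with $\min(p,1-p)\ge1/(3\Lambda)$ at time $J$. By the observation,

$$U(rH)\ge\tfrac12\,4^{-r},\qquad P\{T>rH\}\ge\tfrac12.\tag{13}$$

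Taking $r=\lfloor t/H\rfloor+1$ gives $U(t)\ge\frac18\,4^{-t/H}$. This proves Theorem 1.

*Counting agents.* Since $J\le2^rC^2\Lambda$, we have $\rho^{-1}\le C^84^{3r}$ for large $C$. The fixed game thus has at most $C^{25}4^{10r}$ agents. Given $n\ge C^{50}$, take $r=\lfloor\frac1{20}\log_4n\rfloor$, and make up the number with agents who affect nobody. By (13),

$$ET\ge rH/2\ge cC^2\log C\,\log n .$$

For schedules, use Lemma 8 directly. If $n\ge\Lambda^2$, then $k\le n^{3/4}$, so we may take $r=\lfloor\frac14\log_4n\rfloor$. This gives the same lower bound.

Finally, $P\{T>t\}\le\min(1,nU(t))$. Summing over $t$ and applying Theorem 2 gives the upper bound in Theorem 3. ◊
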